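\documentclass{amsart}
\usepackage{mathtools,amsthm,amssymb,enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\alph*)}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\dconv}{\overset{d}{\longrightarrow}}

\title[The price of a data-driven weight]{The price of a data-driven weight in change-point estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For one change of bounded standardised size in the mean of $n$ independent normal observations, we compare a change-point estimator with the best weighted CUSUM estimator. The criterion is the largest ratio of the mean squared errors over all locations and sizes of the change. Its smallest possible value is asymptotically $\frac{3}{4e}\log\log n$, and an explicit estimator attains it. For plug-in weights, which are functions of the maximum likelihood estimate of the location, the smallest value is asymptotically $\log n/(e\log\log n)$, and a constant weight exponent already attains it.
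\end{abstract}

\maketitle

\section{Introduction}
The time of a change in the mean is usually estimated by maximising a weighted CUSUM process. Rates and limit distributions for a fixed weight exponent $\gamma\in[0,1/2]$ are classical (Antoch, Hu\v{s}kov\'a and Veraverbeke \cite{AHV}, Cs\"org\H{o} and Horv\'ath \cite{CH}), and error bounds for finite samples were given by Ferger \cite{Ferger}. The effect of the weight has been studied for estimators (Baek \cite{Baek}), for the power of tests (Dehling, Vuk and Wendler \cite{DVW}) and for critical values (Franke et al.\ \cite{Franke}). Which exponent is best depends on the unknown change.

Schwaar \cite{Schwaar} therefore proposed to estimate the location with $\gamma=1/2$, to insert the result into a function $g$, and to estimate again with the exponent so obtained. That paper proves consistency for Lipschitz functions $g$ and compares mean squared errors (MSE) by simulation. It leaves two questions on estimation open. Which function $g$ is optimal? Is there an estimator which is best uniformly in the location?

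The closest theoretical work known to us is that of Verzelen, Fromont, Lerasle and Reynaud-Bouret \cite{VFLR}. Their penalised least squares estimator has the optimal rate at every location, with high probability, provided that the change lies above a detection threshold. Results of this kind do not decide the two questions. For early and late changes the MSE can be dominated by rare estimates at the wrong end of the sample, an effect which is visible in the simulations of \cite{Schwaar}. The probability of such errors is therefore needed with a small relative error.

We answer both questions for normal observations and changes of bounded standardised size. No optimality criterion is fixed in \cite{Schwaar}. We use the smallest factor $\rho_n$ such that, at every location and size, the MSE is at most $\rho_n$ times that of every weighted CUSUM estimator. For plug-in estimators the best possible factor is asymptotically $\log n/(e\log\log n)$, and it is attained by $g\equiv1/2$ (Theorem \ref{th:plugin}). Among all estimators the best possible factor is asymptotically $\frac{3}{4e}\log\log n$ (Theorem \ref{th:main}). So a uniformly best estimator does not exist, even up to a constant. The bound is attained by an average of the locations with respect to the \emph{square} of the likelihood ratio. This average also yields a data-driven exponent with a factor of the optimal order (Corollary \ref{cor:weight}).

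The criterion is an analogue of the risk inflation of Foster and George \cite{FG}, and unavoidable costs of adaptation are familiar from nonparametric estimation (Brown and Low \cite{BL}). Change-point estimators which average rather than maximise are treated by Ibragimov and Has'minskii \cite{IH} and by Casini and Perron \cite{CP}. Our prior weights are related to the iterated logarithm penalty of \cite{VFLR}. The proofs use the Ornstein--Uhlenbeck representation of Darling and Erd\H{o}s \cite{DE} and a change of measure in the manner of Siegmund and Yakir \cite{SY}.

Section \ref{sec:cusum} introduces the model and bounds the MSE for fixed weights. Section \ref{sec:plugin} treats plug-in weights and Section \ref{sec:average} the optimal estimator. Auxiliary results are proved in the appendices.

\section{The weighted CUSUM estimator}\label{sec:cusum}
We observe
\[
X_i=\mu+\delta\,1_{\{i>m\}}+\sigma\varepsilon_i,\qquad 1\le i\le n,
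\]
with i.i.d.\ standard normal $\varepsilon_i$. All parameters are unknown. For a fixed $D>0$ they range over
\[
\Theta_n=\{(m,\mu,\delta,\sigma):\ 1\le m<n,\ \mu\in\mathbb R,\ \sigma>0,\ 0<|\delta|\le D\sigma\}.
\]
The rescaled change-point $\tau=m/n$ is estimated by $\hat\tau_\gamma=\hat m_\gamma/n$, where
\[
\hat m_\gamma=\argmax_{1\le k<n}\Big(\frac kn\Big(1-\frac kn\Big)\Big)^{-\gamma}\Big|\sum_{i=1}^k(X_i-\bar X_n)\Big|,\qquad \gamma\in[0,1/2],
\]
and the smallest maximiser is taken. In particular, $\hat\tau_{1/2}$ is the maximum likelihood estimator. For an arbitrary estimator $\hat\tau$ we define
\[
R(\hat\tau)=E(\hat\tau-\tau)^2,\qquad R^*=\inf_{0\le\gamma\le1/2}R(\hat\tau_\gamma),\qquad
\rho_n(\hat\tau)=\sup_{\Theta_n}\frac{R(\hat\tau)}{R^*}.
\]

Throughout, $n$ is large, $L=\log n$ and $L_2=\log\log n$. The variable $N$ is standard normal with density $\varphi$. The positive constants $c,C$ depend only on $D$ and on quantities declared fixed, and $z_0$ is a large constant. Asymptotic statements hold along every sequence of parameters satisfying the stated conditions, and are in this sense uniform.

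\subsection{The logit scale}
Put
\[
t_k=\log\frac{k}{n-k},\qquad \Delta_k=\frac{n}{k(n-k)},\qquad Z_k=\sqrt{\Delta_k}\sum_{i=1}^k(\bar X_n-X_i).
\]
Then $|t_k|<L$ and $\Delta_k=4\cosh^2(t_k/2)/n\le 4e^{|t_k|}/n$. The distance from $t_k$ to a neighbouring grid point lies in $[\Delta_k/2,2\Delta_k]$ and equals $(1+O(\Delta_k))\Delta_k$. With $\kappa=1/2-\gamma$, the estimator $\hat m_\gamma$ maximises $q(t_k)|Z_k|$, where
\[
q(t)=e^{-\kappa\nu(t)},\qquad \nu(t)=2\log\cosh(t/2)\in[\,|t|-\log4,\,|t|\,].
\]
The function $\nu$ is even, $1$-Lipschitz and increasing in $|t|$. We write $\hat t_\gamma=t_{\hat m_\gamma}$.

The estimators $\hat\tau_\gamma$, and the estimator $\tilde\tau$ of Section \ref{sec:average}, are invariant under affine maps of the data and a.s.\ equivariant under time reversal. When bounding their risks we thus assume $\sigma=1$, $\delta>0$ and $m\le n/2$. We set
\[
T=|t_m|,\qquad \lambda=\delta/\sqrt{\Delta_m},\qquad \zeta=|Z_m|,\qquad \ell=\frac{\tau^2}{1+\lambda^4}.
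\]
Note that $e^{-T}/2\le\tau\le e^{-T}$, and that $\ell\ge cn^{-2}$ because $\lambda^2\le D^2m$. For $t_k\in[j,j+1]$, $j\in\mathbb Z$, the loss satisfies
\begin{equation}\label{eq:loss}
\Big|\frac kn-\tau\Big|\le\tau\big(e^{|t_k-t_m|}-1\big),\qquad
\Big(\frac kn-\tau\Big)^2\le d_j:=\begin{cases}1,&j\ge0,\\ \tau^2+e^{2j+2},&j<0.\end{cases}
\end{equation}

Under $P_0$, let $U$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|t-s|/2}$. Without a change, $(Z_k)$ is distributed as $(U(t_k))$, and we identify the two. With a change, its law has the density
\begin{equation}\label{eq:LR}
\exp(\lambda Z_m-\lambda^2/2)
\end{equation}
with respect to $P_0$. Let $P_{k,x}$ denote $P_0$ conditioned on $U(t_k)=x$. By \eqref{eq:LR}, the law of $(Z_k)$ given $Z_m=z$ is $P_{m,z}$ for every $\lambda$. Hence the risk of the above estimators is obtained by integrating $E_{m,z}(\hat\tau-\tau)^2$ over $z\ge0$ against the density $2e^{-\lambda^2/2}\varphi(z)\cosh(\lambda z)$ of $\zeta$. We often use that $\tau^2E(1+\zeta^4)^{-1}\le C\ell$.

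Under $P_{k,x}$ we call $\{t:|t-t_k|\le1\}$ the \emph{core}, $\{t:|t-t_k|<x\}$ the \emph{near zone}, and the complement of the near zone the \emph{far zone}.

\subsection{Risk for fixed weights}
Let $\psi(z)=z\varphi(z)$ for $z\ge1$ and $\psi(z)=\varphi(1)$ for $0\le z<1$. Define
\[
\Lambda(y)=E\min\{1,y\psi(\zeta)\},\qquad \Psi(\lambda)=\frac{\lambda}{4\sqrt\pi}\,e^{-\lambda^2/4}.
\]
Clearly $\Lambda(Ky)\le K\Lambda(y)$ for $K\ge1$. The product $\varphi(z)\varphi(z-\lambda)$ is $e^{-\lambda^2/4}/(2\sqrt\pi)$ times the $\mathcal N(\lambda/2,1/2)$ density. Therefore
\begin{equation}\label{eq:Psi}
E\psi(\zeta)\sim E\big[\psi(\zeta);|\zeta-\lambda/2|\le\sqrt\lambda\big]\sim\Psi(\lambda)\qquad(\lambda\to\infty).
\end{equation}
The following two propositions are proved in Appendix \ref{app:fixed}.

\begin{Proposition}\label{pr:upper}\leavevmode
\begin{enumerate}
\item We have $R(\hat\tau_{1/2})\le C\ell+Ef(\zeta)$ for a function $f$ with $0\le f(z)\le\min\{1,CL\psi(z)\}$. If $z\to\infty$, $T\to\infty$ and $T\le L/2$, then $f(z)\le(\frac13+o(1))L\psi(z)$.
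\item If $\lambda\to\infty$, $\lambda\le L$, $T\to\infty$ and $T\le L/2$, then
\[
R^*\le Ce^{2\lambda-2T}+\big(\tfrac e3+o(1)\big)T\,\Psi(\lambda).
\]
\end{enumerate}
\end{Proposition}

\begin{Proposition}\label{pr:lower}\leavevmode
\begin{enumerate}
\item We have $R^*\ge c\,(\ell+\Lambda(1+T))$.
\item Let $T\to\infty$, $T=o(L)$ and $K\to\infty$. Suppose that $f=f_n:[0,\infty)\to[0,1]$ satisfies $f(z)\le(1+o(1))KT\psi(z)$ whenever $KT\psi(z)\to0$. Then
\[
Ef(\zeta)\le\big(\tfrac3e+o(1)\big)KR^*.
\]
\end{enumerate}
\end{Proposition}

\section{Plug-in technique}\label{sec:plugin}
For $g:[0,1]\to[0,1/2]$, the plug-in estimator of \cite{Schwaar} is $\hat\tau^g=\hat\tau_{\hat\gamma}$ with $\hat\gamma=g(\hat\tau_{1/2})$. We impose no regularity on $g$ and allow it to depend on $n$.

\begin{Theorem}\label{th:plugin}
In the normal model with parameter set $\Theta_n$, as $n\to\infty$,
\begin{enumerate}
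\item $\displaystyle\rho_n(\hat\tau_{1/2})\le(1+o(1))\frac{\log n}{e\log\log n}$,
\item $\displaystyle\inf_g\rho_n(\hat\tau^g)\ge(1-o(1))\frac{\log n}{e\log\log n}$.
\end{enumerate}
Thus $g\equiv1/2$ is asymptotically optimal for this criterion.
\end{Theorem}

\begin{proof}
a) By part a) of the two propositions it suffices to bound $Ef(\zeta)/R^*$, and $Ef(\zeta)\le C\Lambda(L)$. Passing to a subsequence, let $T/L_2\to\vartheta\in[0,\infty]$.

If $\vartheta=\infty$, then $\Lambda(L)\le(L/T)\Lambda(T)=o(L/L_2)R^*$. If $1\le\vartheta<\infty$, Proposition \ref{pr:lower} b) with $K=L/(3T)$ gives $Ef(\zeta)\le(1+o(1))LR^*/(eT)$, as required.

If $\vartheta<1$, fix $\alpha\in(\vartheta,1)$. For $\lambda^2\ge8\alpha L_2$, \eqref{eq:Psi} yields
\[
\Lambda(L)/\ell\le CL\lambda^5e^{2T-\lambda^2/4}\le L^{1-c}.
\]
For $\lambda^2<8\alpha L_2$ we use $\Lambda(1)\ge ce^{-\lambda^2/4}$ and
\[
\Lambda(L)\le L^\alpha E\psi(\zeta)^\alpha\le C(1+\lambda)L^\alpha\exp\Big(-\frac{\alpha\lambda^2}{2(1+\alpha)}\Big).
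\]
They give $\Lambda(L)/\Lambda(1)\le C(1+\lambda)L^{1-(1-\alpha)^2/(1+\alpha)}\le L^{1-c}$. In both cases $Ef(\zeta)/R^*=o(L/L_2)$.

b) Let $g=g_n$. We may assume $\rho_n(\hat\tau^g)\le L$. Fix a small $\epsilon>0$ and put
\[
\mathcal B=\{k:\ \epsilon L\le t_k\le(1-\epsilon)L,\ \ 1/2-g(k/n)>L^{-11/10}\}.
\]

\emph{Step 1: $P_0(\hat m_{1/2}\in\mathcal B)\le\exp(-L^{1/6})$.}
Let $x_0=L^{1/10}$, $x=L^{2/5}$, $x'=x-L^{1/4}$ and $j=\lfloor n/2\rfloor$. For $k\in\mathcal B$ let $A_k=\{\hat m_{1/2}=k,\ 0<Z_k\le x_0\}$. Let $A_k'$ be the event obtained from $A_k$ by adding $h_k(t_i)$ to every $Z_i$, where
\[
h_k(t)=xe^{-|t-t_k|/2}+x'e^{-|t-t_j|/2}.
\]
The positive function $h_k$ is convex on $[t_j,t_k]$, decreases away from this interval, and has $h_k(t_k)>h_k(t_j)$. So it is maximal at $t_k$, and $\hat m_{1/2}=k$ on $A_k'$. In particular the $A_k'$ are disjoint.

Consider the second stage on $A_k'$. The index $j$ has the largest weight, and $Z_j\ge x'-x_0$. If $2\le t_i\le t_k-2$, then $|Z_i|\le x_0+2x/e<x'-x_0$. If $t_i\ge t_k-2$, then
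\[
\frac{q(t_i)}{q(t_j)}|Z_i|\le(x+2x_0)\exp(-\epsilon L^{-1/10}/2)<x'-x_0.
\]
Hence the logit of $\hat\tau^g$ is smaller than $2$ on $A_k'$.

Now take $m\in\mathcal B$ and $\lambda=2x$ as the true parameter. It belongs to $\Theta_n$, since $\delta^2=\lambda^2\Delta_m\to0$. As $\tau\to1$, the loss on $A_k'$ is at least $c$. Let $\mathcal B_m=\{k\in\mathcal B:|t_k-t_m|\le1/x\}$. For $k\in\mathcal B_m$ we have $Z_m\ge x-2x_0$ on $A_k'$, so \eqref{eq:LR} is at least $e^{-4xx_0}$ there. The formula for a Gaussian shift gives
\[
P_0(A_k')\ge P_0(A_k)\exp\big(-2xx_0-1-(x^2+x'^2)/2\big).
\]
Since $xx_0=L^{1/2}$ and $(x^2+x'^2)/2=x^2-L^{13/20}+L^{1/2}/2$, it follows that
\[
R(\hat\tau^g)\ge\exp(-x^2+L^{3/5})\sum_{k\in\mathcal B_m}P_0(A_k).
\]
By Proposition \ref{pr:upper} a) and time reversal, $R^*\le Ce^{-2\epsilon L}+CL\Psi(2x)\le L^2e^{-x^2}$. So the last sum is at most $L^3\exp(-L^{3/5})$. At most $L^2$ of the sets $\mathcal B_m$ are needed to cover $\mathcal B$. By symmetry in the sign and Lemma \ref{le:exceed} a),
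\[
P_0(\hat m_{1/2}\in\mathcal B)\le2L^5\exp(-L^{3/5})+CL\psi(x_0)\le\exp(-L^{1/6}).
\]

\emph{Step 2.} Take $\lambda^2=8(1+\epsilon)L_2$ and $m\le n/2$ with $T=(1+2\epsilon)L_2+O(1)$. Proposition \ref{pr:upper} b) gives $R^*\le(e/3+o(1))T\Psi(\lambda)$. By Step 1, \eqref{eq:LR} and the Cauchy--Schwarz inequality,
\[
P(\hat m_{1/2}\in\mathcal B)\le\exp(\lambda^2/2-L^{1/6}/2)=o(\Psi(\lambda)).
\]
Let $|z-\lambda/2|\le\sqrt\lambda$, so that $L\psi(z)\to0$. Put $H=\max_{t_k\le\epsilon L}|Z_k|$. By Lemmas \ref{le:exceed} a) and \ref{le:peak} c), d), we have $z(H-z)\dconv M$ under $P_{m,z}$, where $Ee^{-M}=1/3$. Consider
\[
A=\Big\{\max_{\epsilon L<t_k\le(1-\epsilon)L}|Z_k|>H\exp(L^{-1/10})\Big\},\qquad
A'=\Big\{\max_{t_k>(1-\epsilon)L}|Z_k|\ge z\Big\}.
\]
Note that $z^2L^{-1/10}\to0$ and that $\psi(z+(y+o(1))/z)\sim e^{-y}\psi(z)$ for fixed $y$. The Markov property at $\epsilon L$, Lemma \ref{le:exceed} b) and Fatou's lemma thus give
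\[
P_{m,z}(A)\ge(1-2\epsilon)\big(\tfrac13-o(1)\big)L\psi(z).
\]
Lemmas \ref{le:exceed} a) and \ref{le:peak} c) give $P_{m,z}(A')\le(\epsilon+o(1))L\psi(z)$.

On $A\setminus A'$ we have $\epsilon L<\hat t_{1/2}\le(1-\epsilon)L$. If in addition $\hat m_{1/2}\notin\mathcal B$, all weights of the second stage lie in $[\exp(-L^{-1/10}),1]$. Then the logit of $\hat\tau^g$ also exceeds $\epsilon L$, and the loss is $1-o(1)$. With \eqref{eq:Psi} we obtain $R(\hat\tau^g)\ge(\frac13-2\epsilon-o(1))L\Psi(\lambda)$. Therefore
\[
\rho_n(\hat\tau^g)\ge\frac{1-6\epsilon-o(1)}{1+2\epsilon}\cdot\frac{L}{eL_2},
\]
and $\epsilon$ was arbitrary.
\end{proof}

\section{Averaging technique}\label{sec:average}
\subsection{Change-point estimator}
Let
\[
\hat\sigma^2=\frac1{2(n-1)}\sum_{i=2}^n(X_i-X_{i-1})^2,\qquad
\omega(t)=\frac1{1+|t|}+\frac{\sqrt{\log\log n}}{\log n},
\]
and define
\begin{equation}\label{eq:new}
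\tilde\tau=\sum_{k=1}^{n-1}\frac kn\,\Pi_k,\qquad
\Pi_k=\frac{\Delta_k\,\omega(t_k)^2\exp(Z_k^2/\hat\sigma^2)}{\sum_{j=1}^{n-1}\Delta_j\,\omega(t_j)^2\exp(Z_j^2/\hat\sigma^2)}.
\end{equation}
The estimator does not use $D$ and takes $O(n)$ operations. For known $\sigma$, the maximised likelihood ratio for a change at $k$ is $\exp(Z_k^2/2\sigma^2)$, so \eqref{eq:new} uses its square. Part b) of the following proof shows why. Dividing the risk by $R^*$ acts like a prior density $e^{\lambda^2/4}$, and this density integrates \eqref{eq:LR} to a multiple of $\exp(Z_m^2)$.

\begin{Theorem}\label{th:main}
In the normal model with parameter set $\Theta_n$, as $n\to\infty$,
\begin{enumerate}
\item $\displaystyle\rho_n(\tilde\tau)\le\Big(\frac{3}{4e}+o(1)\Big)\log\log n$,
\item $\displaystyle\inf_{\hat\tau}\rho_n(\hat\tau)\ge\Big(\frac{3}{4e}-o(1)\Big)\log\log n$, where the infimum is over all estimators.
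\end{enumerate}
Part b) also holds if $\sigma$ is known.
\end{Theorem}

For a set $I\subset\mathbb R$ and an even function $\chi$ with values in $[0,1]$ we write
\[
W_I=\sum_{t_k\in I}\Delta_k\omega(t_k),\qquad
Y_I^\chi=\sum_{t_k\in I}\Delta_k\omega(t_k)^2\chi(Z_k)e^{Z_k^2},
\]
and $Y_I$ if $\chi\equiv1$. Let $W=W_{[0,L]}$. Then $W\sim L_2$, and the points $t_k>L/2$ contribute $O(\sqrt{L_2})$ to it. All bounds with unspecified constants, here and in Appendix \ref{app:OU}, use only that
\begin{equation}\label{eq:omega}
\omega\text{ is even},\qquad 0<\omega\le2,\qquad\omega(0)\ge1,\qquad \omega(t)\le(1+|t-s|)^3\omega(s).
\end{equation}

\begin{proof}
a) Let $G=\{|\hat\sigma^{-2}-1|\le n^{-1/3}\}$. The terms of $\hat\sigma^2$ with even $i$, and those with odd $i$, form scaled $\chi^2$ variables with bounded noncentrality. Hence $P(G^c)\le C\exp(-cn^{1/3})=o(\ell)$, and it suffices to work on $G$.

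Condition on $Z_m=z\ge z_0$. Then $|\tilde\tau-\tau|\le Q_0+Q_-+Q_+$, where the three terms are the sums of $\Pi_k|k/n-\tau|$ over the near zone, over the far points with $t_k<0$, and over the far points with $t_k\ge0$. For $0\le z<z_0$ put $Q_0=Q_-=0$ and $Q_+=1$. Let $f(z)=E_{m,z}[Q_+^2;G]$.

\emph{Near zone.} We apply Lemma \ref{le:peak} a), b) with $\beta=\hat\sigma^{-2}$. For $0<u\le1$ this gives
\[
E_{m,z}\Big[\sum_{u\le|t_k-t_m|<z}\Pi_k;\,G\Big]\le Ce^{-cz^2u}.
\]
By Jensen's inequality and \eqref{eq:loss},
\begin{equation}\label{eq:near}
E_{m,z}[Q_0^2;G]\le C\tau^2\Big(\int_0^1ue^{-cz^2u}\,du+e^{2z-cz^2}\Big)\le C\tau^2z^{-4}.
\end{equation}

\emph{Far zone.} It contains no grid points if $z\ge2L$, so let $z<2L$. Outside an event of probability at most $ne^{-25L^2/2}\le e^{-2z^2}$, all $|Z_k|$ are at most $7L$. On $G$, replacing $\hat\sigma$ by $1$ then changes every $\Pi_k$ by a factor $1+o(1)$.

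Let $Y_c$ be the sum $Y_I$ over the core. By Lemma \ref{le:peak} a), the variable $Y_c^{-1/2}\omega(T)/\psi(z)$ is bounded in $L^2$. If $z\to\infty$ and $T\le L/2$, it converges in distribution to $\sqrt{\pi/2}\,|N|$ by Lemma \ref{le:peak} d), so its mean tends to $1$. With $E^*$ as in Lemma \ref{le:peak} c), and with Jensen's inequality in the second line,
\begin{align*}
f(z)&\le(1+o(1))\,E^*\Big(\frac{Y_{[0,L]}}{Y_c+Y_{[0,L]}}\Big)^2+Ce^{-2z^2},\\
E_{m,z}[Q_-^2;G]&\le C\sum_{j<0}d_j\,E^*\min\{1,Y_{[j-1,j+1]}/Y_c\}+Ce^{-2z^2}.
\end{align*}
Here the sums other than $Y_c$ have been enlarged to full intervals and are computed from a stationary process independent of $Y_c$. The factor $1+o(1)$ refers to $z\to\infty$ and is bounded for $z\ge z_0$. Lemma \ref{le:sums} a) with $r=Y_c$ now gives
\[
f(z)\le\frac{CW\psi(z)}{\omega(T)},\qquad E_{m,z}[Q_-^2;G]\le\frac{C(1+\tau^2W)\psi(z)}{\omega(T)}.
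\]
Both left-hand sides are at most $1$. By Minkowski's inequality,
\begin{equation}\label{eq:general}
\begin{split}
R(\tilde\tau)^{1/2}&\le C\Big(\ell+\Lambda\Big(\frac{1+\tau^2W}{\omega(T)}\Big)\Big)^{1/2}+\big(Ef(\zeta)\big)^{1/2},\\
Ef(\zeta)&\le C\Lambda\big(W/\omega(T)\big).
\end{split}
\end{equation}

Suppose that $T\le L/2$ and $W\psi(z)/\omega(T)\to0$. Then $Y_c^{1/2}/W\to\infty$ in probability, and $\log Y_c\le L^3$ with probability tending to one. We apply Lemma \ref{le:sums} with $h(y)=y/(1+y)^2$, for which $\int_0^\infty h(y^2)\,dy=\pi/4$. It shows that
\[
\frac{Y_c^{1/2}}{W}\,E^*\Big[\Big(\frac{Y_{[0,L]}}{Y_c+Y_{[0,L]}}\Big)^2\,\Big|\,Y_c\Big]
\]
is bounded and tends to $1/4$ in probability. By uniform integrability,
\begin{equation}\label{eq:sharp}
f(z)\le\big(\tfrac14+o(1)\big)W\psi(z)/\omega(T).
\end{equation}

\emph{Comparison with $R^*$.} We use Proposition \ref{pr:lower} and $1/\omega(T)\le1+T$. After passing to a subsequence, there are three cases.

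If $T$ is bounded, we use that $\min\{1,y\psi(z)\}\le C(\log y)^2/(1+z^4)$ for $y\ge3$. Then \eqref{eq:general} gives $R(\tilde\tau)=O((\log W)^2\ell)=o(W)R^*$.

In the other two cases $T\to\infty$, so the square of the first term in \eqref{eq:general} is at most $C(1+\tau^2W)R^*=o(W)R^*$. If $T/L$ is bounded away from zero, then $W/\omega(T)=O(\sqrt W\,T)$, so $Ef(\zeta)=O(\sqrt W)R^*$. If $T=o(L)$, then \eqref{eq:sharp} allows us to apply Proposition \ref{pr:lower} b) with $K=W/4$. This gives $Ef(\zeta)\le(\frac3{4e}+o(1))WR^*$ and proves a).

b) Let $\sigma=1$, and choose $\mu$ such that the means sum to zero. Then \eqref{eq:LR} is the likelihood ratio of the whole sample with respect to $\mathcal N(0,I_n)$. Let $I=[L_2^5,L/L_2]$, on which $\omega(t)\sim1/t$ uniformly. We integrate the risks with respect to the measure
\[
\pi(\{m\}\times d\lambda)=\Delta_m\omega(t_m)^2\,\frac{e^{\lambda^2/4}}{2\sqrt\pi}\,d\lambda,\qquad |t_m|\in I,\quad L_2\le|\lambda|\le L_2^2.
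\]
These parameters belong to $\Theta_n$. Proposition \ref{pr:upper} b) applies to them, and its first term is negligible. Counting both signs of $t_m$ and of $\lambda$, we get
\begin{equation}\label{eq:oracleint}
\int R^*\,d\pi\le(4+o(1))\,\frac e3\,L_2\int_{L_2}^{L_2^2}\frac{\lambda}{8\pi}\,d\lambda=(1+o(1))\frac{eL_2^5}{12\pi}.
\end{equation}

Integrating \eqref{eq:LR} in $\lambda$ against the density above gives $\chi(Z_m)e^{Z_m^2}$, where
\[
\chi(x)=P\big(L_2\le|2x+\sqrt2N|\le L_2^2\big).
\]
Put $Y_\pm=Y^\chi_{\pm I}$. The locations $m/n$ with $t_m\in-I$ tend uniformly to $0$, and those with $t_m\in I$ tend uniformly to $1$. Minimising over the value of the estimator, we find for every $\hat\tau$
\[
\int R(\hat\tau)\,d\pi\ge(1-o(1))\,E_0\frac{Y_-Y_+}{Y_-+Y_+}.
\]
Given $U(0)$, the variables $Y_-$ and $Y_+$ are independent and identically distributed. By Jensen's inequality and $Y_+\le Y_I$,
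\[
E_0\frac{Y_-Y_+}{Y_-+Y_+}=\int_0^\infty E_0\Big[\frac{Y_-}re^{-Y_-/r}\,\frac{Y_+}re^{-Y_+/r}\Big]dr
\ge\int_0^\infty\Big(E_0\frac{Y_I^\chi}re^{-Y_I/r}\Big)^2dr.
\]
Fix $\epsilon>0$. For $L_2^3\le\log r\le(1-\epsilon)L_2^4/4$, Lemma \ref{le:sums} b) applies with $h(y)=e^{-y}$. It shows that the last integrand is $(1+o(1))L_2^2/(4\pi r)$, uniformly in this range. Hence
\[
\int R(\hat\tau)\,d\pi\ge(1-\epsilon-o(1))\frac{L_2^6}{16\pi}.
\]
The left-hand side is at most $\rho_n(\hat\tau)\int R^*d\pi$. Together with \eqref{eq:oracleint} this proves b).
\end{proof}

With a summable weight the factor depends on the location but not on $n$.

\begin{Corollary}\label{cor:local}
Let $\tilde\tau_0$ be the estimator \eqref{eq:new} with $\omega(t)=1/((1+|t|)\log^2(e+|t|))$. For all large $n$ and all parameters in $\Theta_n$,
\[
R(\tilde\tau_0)\le C\log^2\Big(e+\Big|\log\frac{\tau}{1-\tau}\Big|\Big)\,R^*.
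\]
\end{Corollary}

\begin{proof}
This $\omega$ satisfies \eqref{eq:omega}, and $W\le C$. Combine \eqref{eq:general} with Proposition \ref{pr:lower} a).
\end{proof}

\subsection{Weight estimator}
The map $\gamma\mapsto\hat\tau_\gamma$ takes finitely many values, each on an interval. Choose the value closest to $\tilde\tau$, the smaller one in case of a tie, and let $\tilde\gamma$ be the midpoint of its interval.

\begin{Corollary}\label{cor:weight}
Under the conditions of Theorem \ref{th:main}, the weighted CUSUM estimator with the data-driven exponent $\tilde\gamma$ satisfies
\[
\Big(\frac3{4e}-o(1)\Big)\log\log n\le\rho_n(\hat\tau_{\tilde\gamma})\le\Big(\frac3e+o(1)\Big)\log\log n.
\]
\end{Corollary}

\begin{proof}
For every $\gamma$ we have $|\hat\tau_{\tilde\gamma}-\tau|\le|\hat\tau_\gamma-\tau|+2|\tilde\tau-\tau|$. Thus $\rho_n(\hat\tau_{\tilde\gamma})^{1/2}\le1+2\rho_n(\tilde\tau)^{1/2}$, and Theorem \ref{th:main} gives both bounds.
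\end{proof}

\section{Conclusion and discussion}
For normal observations and changes of bounded standardised size, not knowing the best CUSUM weight costs asymptotically the factor $\frac3{4e}\log\log n$ in the MSE. A data-driven exponent can reach this order. An exponent computed from $\hat\tau_{1/2}$ alone cannot, and to first order it does no better than $\gamma=1/2$. The unbounded cost comes from locations tending to the ends of the sample, since the factor in Corollary \ref{cor:local} is bounded on compact subsets of $(0,1)$.

The two theorems are asymptotic and concern the worst case. They do not contradict the gains of plug-in weights observed in \cite{Schwaar} at particular locations and small sample sizes. The proofs use normality throughout, and we do not know the price for other error distributions.

\appendix
\section{High values of the Ornstein--Uhlenbeck process}\label{app:OU}

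\begin{Lemma}\label{le:exceed}
Let $y\to\infty$.
\begin{enumerate}
\item $P_0(\sup_{[0,1]}|U|\ge y)\le(1+o(1))\psi(y)$.
\item Fix $\epsilon>0$, and let $J=(s,s+h]\subset[0,(1-\epsilon)L]$ with $h\ge y$. Uniformly in the value of $U(s)$,
\[
P_0\Big(\max_{t_k\in J}|U(t_k)|>y\,\Big|\,U(s)\Big)\ge(1-o(1))\frac{h\psi(y)}{1+h\psi(y)}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
a) The covariance of $U$ is $1-|t|/2+o(t)$. For such a process Pickands' theorem \cite[Theorem 12.2.9]{LLR} states that $P_0(\sup_{[0,1]}U>y)\sim y\varphi(y)/2$.

b) By Anderson's inequality \cite{And}, shifting a centred normal vector does not increase the probability of a symmetric convex set. So we may assume $U(s)=0$. The function
\[
v(x)=2\int_0^xe^{a^2/2}\int_0^ae^{-u^2/2}\,du\,da
\]
solves $v''/2-xv'/2=1$, and $v(x)\sim1/\psi(x)$ as $x\to\infty$. Let $\eta$ be the time $|U|$ needs to reach $y'=y+L^{-2}$, and let $p=P(\eta\le h)$. The density of $U(s+h)$ is at most $C\varphi$. Dynkin's formula therefore gives
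\[
h(1-p)\le E(\eta\wedge h)\le p\,v(y')+C\int_0^{y'}v\varphi\le p\,v(y')+C\log y.
\]
Thus $p\ge(h-C\log y)/(h+v(y'))$, and $v(y')\sim1/\psi(y)$ since $y\le L$. The grid has mesh $O(n^{-\epsilon})$ in $J$. The probability that $U$ oscillates by $L^{-2}$ on some subinterval of this length is at most $\exp(-n^{\epsilon/2})=o(\psi(L))$. The assertion follows.
\end{proof}

Let $Y_I(\beta)=\sum_{t_j\in I}\Delta_j\omega(t_j)^2e^{\beta U(t_j)^2}$, so that $Y_I=Y_I(1)$. Let $M$ be the maximum of two independent standard exponential variables, so that $Ee^{-M}=1/3$.

\begin{Lemma}\label{le:peak}
The following holds under $P_{k,x}$.
\begin{enumerate}
\item For $x\ge0$ there is a random variable $\xi>0$ with $E\xi^{-1}\le C$ such that
\[
Y_I(\beta)\ge\xi\,\omega(t_k)^2e^{\beta x^2}/(1+x^2)
\]
for all $\beta\in[1/2,2]$ and all $I$ containing $[t_k,t_k+1]$ or $[t_k-1,t_k]$.
\item Let $x\ge2$, $0<u\le1$ and $I=\{t:u\le|t-t_k|<x\}$. Outside an event of probability at most $Ce^{-cx^2u}$ we have $\sup_I|U|<x$ and, for all $\beta\in[1/2,2]$,
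\[
Y_I(\beta)\le C\omega(t_k)^2x^{-2}e^{\beta x^2-cx^2u}.
\]
\item Under $E^*$, let the path on the core have its law under $P_{k,x}$, and let the path on the far zone be taken from an independent stationary process. As $x\to\infty$, uniformly over all functions $F$ of these two pieces with values in $[0,1]$,
\[
E^*F-o(1)\le E_{k,x}F\le(1+o(1))E^*F+4e^{-2x^2}.
\]
\item Let $x\to\infty$, and let $I$ be an interval which contains the core and lies in the near zone. Then $x(\sup_I|U|-x)\dconv M$. If $x^2\Delta_k\to0$, the same holds for the maximum over the grid points in $I$, and
\[
x^2e^{-x^2}\omega(t_k)^{-2}\,Y_I\dconv4/N^2.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $V(v)=U(t_k+v)$ and $v_j=t_j-t_k$. With independent Brownian motions $B_\pm$,
\begin{equation}\label{eq:rep}
V(\pm v)=e^{-v/2}\big(x+B_\pm(e^v-1)\big),\qquad v\ge0.
\end{equation}

a) Let $\theta\le1$ be maximal such that $|V(v)-x|\le1/(1+x)$ for $|v|\le\theta$. By \eqref{eq:rep} and the reflection principle, $P(\theta<u)\le C\exp(-c/(u(1+x)^2))$ for $u\le(1+x)^{-2}$. Hence $E\theta^{-1}\le C(1+x^2)$. For $|v|\le\theta$ we have $V(v)^2\ge x^2-2$. Moreover, $\sum_{0\le\pm v_j\le\theta}\Delta_j\ge\theta/2$ for either sign. This follows from the bound on the gaps or, if the grid ends, from $\Delta_1=\Delta_{n-1}\ge1$. By \eqref{eq:omega} we can take $\xi=c(1+x^2)\theta$.

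b) Consider the event that $|V(v)|\le x(1-(|v|\wedge1)/8)$ for $u\le|v|\le x$. The mean of $V(v)$ is at most $x(1-(|v|\wedge1)/4)$. So the inequality fails on $[2^iu,2^{i+1}u]\cap[0,1]$ with probability at most $Ce^{-cx^22^iu}$. On each further unit interval it fails with probability at most $Ce^{-cx^2}$. Summation gives the probability bound, which is trivial if $x^2u<1$.

On this event $e^{\beta V(v)^2}\le\exp(\beta x^2-x^2(|v|\wedge1)/16)$. After division by $\omega(t_k)^2e^{\beta x^2}$, the points with $|v_j|>1$ contribute at most $Cx^7e^{-x^2/16}$ to $Y_I(\beta)$. The others contribute at most
\[
Ce^{-x^2u/32}\sum_{j\ne k}\Delta_je^{-x^2|v_j|/32}\le Cx^{-2}e^{-x^2u/32},
\]
because $\Delta_j$ is at most twice the gap at $t_j$ in the direction of $t_k$.

c) Each of the four variables $|V(\pm1)|$, $|V(\pm x)|$ exceeds $3x$ with probability at most $e^{-2x^2}$. If none does, the conditional density of $(V(-x),V(x))$ given the core is $1+O(x^2e^{-x/2})$ times the stationary density of this pair. Given the pair, the far path has the same law under both measures, by the Markov property. This proves the upper bound. The lower bound follows by applying it to $1-F$.

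d) By \eqref{eq:rep}, the process $x(V(v/x^2)-x)$ converges in distribution, locally uniformly, to $B(v)-|v|/2$, where $B$ is a two-sided Brownian motion. Part b) with $u=A/x^2$ and $A\to\infty$ shows that the rest of $I$ is negligible. The supremum of the limit is distributed as $M$. If $x^2\Delta_k\to0$, the rescaled mesh tends to zero. Then the grid maximum has the same limit, and the normalised sum converges to $\int_{\mathbb R}e^{2B(v)-|v|}dv$. Each half of this integral is the quadratic variation of a positive martingale $e^{B(v)-v/2}$ running from $1$ to $0$. It is thus a Brownian passage time over the distance $1$. The sum of the two halves is a passage time over the distance $2$, which is distributed as $4/N^2$.
\end{proof}

\begin{Lemma}\label{le:sums}\leavevmode
\begin{enumerate}
\item For every closed interval $I$ of length at least $2$ and every $r>0$,
\[
E_0\min\{1,Y_I/r\}\le CW_I/\sqrt r.
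\]
\item Let $I=[0,L]$ or $I=[L_2^5,L/L_2]$. Let $\sqrt r/L_2\to\infty$ and $\log r\le L^3$. Suppose that $\chi(x)\to1$ whenever $x^2=\log r+O(L_2)$. For every fixed continuous $h$ with $0\le h(y)\le\min\{1,1/y\}$,
\[
E_0\Big[\frac{Y_I^\chi}{r}\,h\Big(\frac{Y_I}r\Big)\Big]=\frac{L_2}{\pi\sqrt r}\Big(\int_0^\infty h(y^2)\,dy+o(1)\Big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $s(x)=\int_0^xe^{u^2/2}du$. Then $s(x)\le Ce^{x^2/2}/(1+x)$ for $x\ge0$, and $s(x)\sim e^{x^2/2}/x$ as $x\to\infty$. We condition the $k$-th term of $Y_I^\chi$ on $U(t_k)=\pm x$ and substitute $a=\omega(t_k)s(x)/\sqrt r$. Writing $x=x(k,a)$, this gives
\begin{equation}\label{eq:palm}
E_0\Big[\frac{Y_I^\chi}{r}h\Big(\frac{Y_I}r\Big)\Big]
=\frac{2\varphi(0)}{\sqrt r}\sum_{t_k\in I}\Delta_k\omega(t_k)\int_0^\infty\chi(x)\,E_{k,x}h\Big(\frac{Y_I}r\Big)\,da.
\end{equation}
By Lemma \ref{le:peak} a), $E_{k,x}[r/Y_I]\le C/a^2$. So the integrand is at most $C\min\{1,a^{-2}\}$. The choice $\chi\equiv1$, $h(y)=\min\{1,1/y\}$ proves a).

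In b) we have $W_I\sim L_2$. The points with $t_k\le L/2$ and $[t_k-1,t_k+1]\subset I$ carry a share $1-o(1)$ of $W_I$. For these points and fixed $a>0$ we have $x\to\infty$, $x^2=\log r+O(L_2)$ and $x^2\Delta_k\to0$. Under $P_{k,x}$, the near part of $Y_I/r$ converges in distribution to $4a^2/N^2$ by Lemma \ref{le:peak} d). The far part tends to zero in probability by Lemma \ref{le:peak} c) and part a). By dominated convergence, the integral in \eqref{eq:palm} tends, uniformly in these $k$, to
\[
\int_0^\infty Eh(4a^2/N^2)\,da=\frac{E|N|}2\int_0^\infty h(y^2)\,dy.
\]
It remains to note that $\varphi(0)E|N|=1/\pi$.
\end{proof}

\section{Proofs for fixed weights}\label{app:fixed}

\begin{proof}[Proof of Proposition \ref{pr:upper}]
Condition on $Z_m=z\ge z_0$. Let $H\ge z$ be the maximum of $|Z_k|$ over the core, and let $f_\gamma(z)$ be the expected loss of $\hat\tau_\gamma$ on the event that $\hat t_\gamma$ lies in the far zone. If $\hat t_\gamma\in[j,j+1]$, then $|U(\hat t_\gamma)|\ge He^{\kappa(|j|-T-4)}$. Assume that $\kappa(T+4)\to0$. Lemmas \ref{le:peak} c) and \ref{le:exceed} a), together with $\psi(He^u)\le\psi(H)e^{-(H^2-1)u}$, yield
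\begin{equation}\label{eq:far}
f_\gamma(z)\le(1+o(1))\,E_{m,z}\Big[\psi(H)\sum_{|j|\le L+1}d_j\,e^{\kappa(H^2-1)(T+4-|j|)}\Big]+4e^{-2z^2}.
\end{equation}
The factor $1+o(1)$ refers to $z\to\infty$ and is bounded for $z\ge z_0$.

a) Here $\kappa=0$. Let $f=f_{1/2}$ on $[z_0,\infty)$ and $f=1$ on $[0,z_0)$. By Lemma \ref{le:peak} b), $P_{m,z}(u\le|\hat t_{1/2}-t_m|<z)\le Ce^{-cz^2u}$ for $u\le1$. As in \eqref{eq:near}, the near zone contributes at most $C\tau^2z^{-4}$, which integrates to at most $C\ell$. The sum in \eqref{eq:far} is at most $(1+\tau^2)L+C$, and $\psi(H)\le\psi(z)$. This gives the first bound on $f$. For the second we may assume $z<2L$, since otherwise $f(z)=0$. Then $z^2\Delta_m\to0$, and $E_{m,z}\psi(H)\sim\psi(z)/3$ by Lemma \ref{le:peak} d).

b) Take $\kappa=4/(\lambda^2T)$. By \eqref{eq:loss}, the near zone contributes at most $\tau^2Ee^{2\zeta}\le Ce^{2\lambda-2T}$. The event $\zeta\notin[\lambda/10,3\lambda]$ has probability $o(\Psi(\lambda))$. For $z\in[\lambda/10,3\lambda]$ we have $\kappa z^2\to0$, and thus
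\[
\sum_jd_je^{-\kappa(H^2-1)|j|}\le\frac{1+o(1)}{\kappa z^2}.
\]
The function $H\mapsto\psi(H)e^{\kappa(T+4)(H^2-1)}$ decreases on $[z,\infty)$. By Lemma \ref{le:peak} d), its mean is $\frac13+o(1)$ times its value at $z$. Hence
\[
f_\gamma(z)\le\big(\tfrac13+o(1)\big)T\psi(z)\,e^a/a,\qquad a=4z^2/\lambda^2.
\]
The factor $e^a/a$ is bounded, and it tends to $e$ for $|z-\lambda/2|\le\sqrt\lambda$. Now apply \eqref{eq:Psi}.
\end{proof}

\begin{Lemma}\label{le:cond}
Let $z\to\infty$ and $z^2\le8T$, and let $\gamma=\gamma_n\in[0,1/2]$ be arbitrary. Put $r_\gamma(z)=E_{m,z}(\hat\tau_\gamma-\tau)^2$.
\begin{enumerate}
\item $\liminf r_\gamma(z)/\min\{1,T\psi(z)\}>0$.
\item If $T\psi(z)\to0$ and $T=o(L)$, then $\liminf r_\gamma(z)/(T\psi(z))\ge e/3$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $z=o(T)$ and $\tau\to0$. For $u\ge0$ put $y_u=q(T-z)(z+u/z)$. Define $M_z$ by letting $z+M_z/z$ be the supremum of $|U|$ over the near zone. Then $M_z\dconv M$, and $q|U|\le y_{M_z}$ on the near zone. Fix $\eta>0$. Passing to a subsequence, assume that
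\[
P_0\big(\max_kq(t_k)|Z_k|>y_\eta\big)\to p,\qquad \kappa z^2T\to a\in[0,\infty].
\]

Let first $p>0$. By time reversal, with $P_0$-probability at least $p/2-o(1)$ the weighted maximum over the far grid points exceeds $y_\eta$ and is attained at some $t_k\ge0$. By Lemma \ref{le:peak} b)--d), this event and $\{M_z\le\eta\}$ occur together with $P_{m,z}$-probability at least $P(M<\eta)p/2-o(1)$. In that case $\hat\tau_\gamma\ge1/2$. So $\liminf r_\gamma(z)>0$, which implies both assertions.

Now let $p=0$. By Lemma \ref{le:peak} c), the event
\[
A=\Big\{\max_{t_k\le z}q(t_k)|Z_k|\le y_{M_z\vee\eta}\Big\}
\]
has $P_{m,z}$-probability $1-o(1)$. The loss on $\{\hat t_\gamma>z\}$ is $1-o(1)$. The Markov property at the time $z$ therefore gives
\begin{equation}\label{eq:Gamma}
r_\gamma(z)\ge(1-o(1))E_{m,z}[\Gamma(M_z\vee\eta);A],
\end{equation}
with the non-increasing function
\[
\Gamma(u)=\inf_xP_0\Big(\max_{t_k>z}q(t_k)|Z_k|>y_u\,\Big|\,U(z)=x\Big).
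\]
Fix $u$. The boundary which $|U|$ has to cross is $b(t)=(z+u/z)e^{\kappa(\nu(t)-\nu(T-z))}$. It is at most $z+u/z$ on $(z,T/2]$. Lemma \ref{le:exceed} b) gives $\Gamma(u)\ge c\min\{1,T\psi(z)\}$, and a) follows from \eqref{eq:Gamma}.

For b) we show that $\liminf\Gamma(u)/(T\psi(z))\ge e^{1-u}$. If $a=\infty$, then for every fixed $K$ we eventually have $b\le z-K/z$ on $(z,T/2]$. By Lemma \ref{le:exceed} b) the lower limit is then infinite. If $a<\infty$, fix $\epsilon>0$ and an integer $J$. For $1\le j\le J$, on the interval $(z+(j-1)\epsilon T,\,z+j\epsilon T]$ we have
\[
b(t)\le z+\frac{u+a(j\epsilon-1)+o(1)}{z}.
\]
We apply Lemma \ref{le:exceed} b) to these intervals in turn, using the Markov property. As $T\psi(z)\to0$,
\[
\liminf\frac{\Gamma(u)}{T\psi(z)}\ge e^{-u}\,\epsilon\sum_{j=1}^Je^{-a(j\epsilon-1)}.
\]
As $J\to\infty$ and then $\epsilon\to0$, the right-hand side tends to $e^{-u}e^a/a\ge e^{1-u}$, read as $\infty$ for $a=0$. Since $\Gamma$ is monotone, \eqref{eq:Gamma} and Fatou's lemma give $\liminf r_\gamma(z)/(T\psi(z))\ge e\,Ee^{-(M\vee\eta)}$. This bound holds along the whole sequence for every $\eta>0$, and it tends to $e/3$ as $\eta\to0$.
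\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:lower}]
a) We first show $R(\hat\tau_\gamma)\ge c\ell$. Let $h=1/(1+\lambda^2)$. Since $\Delta_m(1+\lambda^2)\le2+D^2$, there is a grid point with $h\le t_j-t_m\le Ch$. Condition on $Z_m=z\in[\lambda,\lambda+1]$, so that $zh\le2\sqrt h$. By \eqref{eq:rep}, with probability at least $c$ we have $|U(t)-z|\le2\sqrt h$ for $|t-t_m|\le h/2$. In that case $t_j$ beats all these points as soon as $U(t_j)>e^{Ch}(z+2\sqrt h)$, and this level is at most $z+C\sqrt h$. Given the path up to $t_m+h/2$, the variable $U(t_j)$ is normal with mean at least $z-C\sqrt h$ and variance at least $ch$. Hence $P(|\hat t_\gamma-t_m|>h/2)\ge c$. On this event $|\hat\tau_\gamma-\tau|\ge c\tau h$, which proves the claim.

By Lemma \ref{le:cond} a) we can choose $z_0$ such that $r_\gamma(z)\ge c\min\{1,(1+T)\psi(z)\}$ for all $\gamma$, whenever $z\ge z_0$ and $z^2\le8T$. For $z\ge z_0$ and $z^2>8T$ we have
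\begin{equation}\label{eq:large}
(1+T)\psi(z)\le Cz^7e^{-z^2/4}\cdot\tau^2z^{-4}.
\end{equation}
Finally, $P(\zeta<z_0)\le CP(z_0\le\zeta\le z_0+1)$, because $\cosh(\lambda z)$ increases in $z$. Together these bounds give $\Lambda(1+T)\le CR(\hat\tau_\gamma)+C\ell\le CR(\hat\tau_\gamma)$.

b) Lemma \ref{le:cond} b) for $z^2\le8T$, and \eqref{eq:large} with part a) for $z^2>8T$, give
\[
E\big[T\psi(\zeta);KT\psi(\zeta)\le1\big]\le\big(\tfrac3e+o(1)\big)R^*.
\]
For every $\epsilon>0$ there is $\eta\in(0,1)$ such that, for large $n$, we have $f\le(1+\epsilon)KT\psi$ on $\{KT\psi\le\eta\}$. It thus suffices to prove $P(KT\psi(\zeta)>\eta)=o(KR^*)$ for fixed $\eta$.

Fix $A>1$. By part a),
\[
P(KT\psi(\zeta)>A)\le(K/A)\Lambda(T)\le CKR^*/A,
\]
with $C$ independent of $A$. The set $\{z:\eta<KT\psi(z)\le A\}$ is an interval $[z_1,z_2)$ with $z_1\to\infty$ and length $O(1/z_1)$. Let $F$ be $\psi$ times the density of $\zeta$. On $(1,\infty)$ we have $(\log F)''\ge-3$, so $F(z-u)F(z+u)\ge e^{-3u^2}F(z)^2$. Consequently
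\[
F(z)\le\frac3h\int_{z-h}^{z+h}F\qquad(z\ge2,\ 0<h\le1).
\]
Take $h=\min\{1,\log K/(2z_1)\}$. Then $hz_1\to\infty$, and $T\psi\le AK^{-1/2}\le1$ on $[z_1-h,\infty)$. Therefore
\[
P(z_1\le\zeta<z_2)\le\frac{KT}\eta\int_{z_1}^{z_2}F=O\Big(\frac{K\Lambda(T)}{hz_1}\Big)=o(KR^*).
\]
Letting $A\to\infty$ completes the proof.
\end{proof}

\end{document}
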